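\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\X}{\mathcal X}
\newcommand{\cN}{\mathcal N}
\newcommand{\F}{\mathcal F}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\LARGE The basic information theorem for fitness preferential\\[4pt]
attachment trees: a correction and a short proof}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\medskip
\noindent\textbf{Abstract}

\noindent
We consider preferential attachment trees whose vertices are labelled by arrival and carry independent colours from a finite alphabet. The weights are affine in the in-degree, with colour-dependent slope $\gamma\ge0$ and intercept $\beta>0$, and $\gamma+\beta$ is constant. Doku-Amponsah, Mettle and Narh-Ansah stated an asymptotic equipartition property for this model, according to which $n^{-1}\log P(X_n)$ has a finite limit. We show that this statement is false, and we prove a corrected one for the same model: almost surely, $-\log P(X_n)=\log (n-1)!+hn+o(n)$, with an explicit constant $h$. The proof is self-contained. It consists of one averaging lemma and a contraction estimate, and it uses no large deviation theory.

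\medskip
\noindent\textbf{Keywords:} asymptotic equipartition property, preferential attachment, random coloured tree, empirical measure, strong law of large numbers.

\smallskip
\noindent\textit{Mathematics Subject Classification:} 94A15; 05C80; 60F15.

\section{Introduction}

An asymptotic equipartition property (AEP) says that the typical outputs of a random source have roughly equal probabilities. It thereby determines the number of bits needed to describe an output. The source studied here is a coloured version of the preferential attachment (P.A) network of (Barab\'asi and Albert, 1999). Each new vertex receives a random colour, or fitness, and chooses one parent with a weight that depends on the parent's in-degree and on both colours.

The main theorem of (Doku-Amponsah, Mettle and Narh-Ansah, 2013), cited below as (DMN), is an AEP for this model in the linear regime. It is deduced from a large deviation upper bound by way of a weak law of large numbers. \emph{That theorem cannot be proved as printed, because it is false.} A term of order $n\log n$ is missing, and the coefficient of $n$ is computed from the wrong degree distribution. The upper bound and the weak law also fail; see Proposition~\ref{false}. What we prove is the corrected AEP, Theorem~\ref{aep}. It holds for all parameters for which the model of (DMN) is defined, and with almost sure convergence in place of convergence in probability.

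For a single colour the correct answer is known. (Zhao et al., 2011) normalised the entropy of growing trees by $\log(n-1)!$ and calculated the linear term at a physical level of rigour. (\L uczak et al., 2016) give a two-term expansion of the entropy of uncoloured P.A graphs. (Gao and van der Vaart, 2021) proved almost sure convergence of the centred, scaled log-likelihood of uncoloured P.A trees, using limit theorems for continuous-time branching processes. The limiting degree distribution for general weights is in (Rudas et al., 2007).

With several colours, the sums that normalise the attachment probabilities are random. (Jordan, 2013) treated weights of the form degree times a function of the two colours. He first proved convergence of the normalising sums, by stochastic approximation with a Lyapunov function, and then found the degree frequencies by induction. This approach is developed further in (Antunes et al., 2023). For a sublinear model with two colours, (Ben-Hamou et al., 2026) study the empirical law of the chosen parents and control its tail by a drift inequality for a small moment. We know of no earlier valid proof of an AEP for the coloured model of (DMN).

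We follow Jordan's order of argument, and our tail estimate is of the same kind as that of Ben-Hamou et al. The simplification comes from Lemma~\ref{norm}: when slope and intercept have a constant sum, the attachment rule contracts the colour distribution of the parents towards the colour law. No Lyapunov function, limiting differential equation or branching process is then needed, and neither are the changes of measure, path spaces and mixtures of (DMN). The probabilistic inputs are the strong law for independent variables and the convergence of $L^2$-bounded martingales.

Section~2 defines the model and states a strong law for its empirical measures. Section~3 states the AEP and compares it with the printed version. Section~4 contains the proofs.

\section{Strong law of large numbers for P.A random trees}

Let $\cN=\{0,1,2,\dots\}$, and let $\mu$ be a strictly positive probability law on a finite alphabet $\X$. Throughout, the weight function is
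\begin{equation}\label{ass}
f(k,a,b)=\gamma(a,b)k+\beta(a,b),\qquad
\gamma\ge0,\quad \beta>0,\quad \gamma+\beta\equiv c<\infty,
\end{equation}
for $k\in\cN$ and $a,b\in\X$. The coloured tree $X_n$ on $\{1,\dots,n\}$ is built as follows.
\begin{itemize}
\item The root $1$ receives a colour $X(1)$ with law $\mu$.
\item Given $X_n$, the vertex $n+1$ receives an independent colour $X(n+1)$ with law $\mu$.
\item It then chooses a parent $v_{n+1}\le n$. The vertex $i$ is chosen with probability proportional to $f(N_n(i),X(i),X(n+1))$, where $N_n(i)$ is the in-degree (number of children) of $i$ in $X_n$.
\end{itemize}
This is the model of (DMN), except that we also allow $\gamma$ to vanish. Their notation admits $\beta(a,b)=0$ and infinite weights, but then the first attachment probability is undefined with positive probability. Their condition $\sum_k1/f(k,a,b)=\infty$ follows from \eqref{ass}.

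Record the step from $X_n$ to $X_{n+1}$ by
\[
\xi_n=\big(K_n,\,X(v_{n+1}),\,X(n+1)\big),\qquad K_n=N_n(v_{n+1}).
\]
The \emph{empirical degree and pair measure} and the \emph{empirical degree measure} are
\[
M_n=\frac1n\sum_{m=1}^{n-1}\delta_{\xi_m},\qquad
L_n=\frac1n\sum_{i=1}^{n}\delta_{(N_n(i),X(i))}.
\]
The probability measure $\frac n{n-1}M_n$ is called $M_X$ in (DMN). A newcomer of colour $b$ sees the total weight $nz_n(b)$, where
\[
z_n(b)=\sum_{k,a}f(k,a,b)L_n(k,a)>0.
\]
To describe the limits, put $\bar f(k,a)=\sum_b\mu(b)f(k,a,b)$ and
\begin{equation}\label{limits}
\pi(k\,|\,a)=\frac{c}{c+\bar f(k,a)}\prod_{i=0}^{k-1}\frac{\bar f(i,a)}{c+\bar f(i,a)},
\qquad
\rho(k,a,b)=\mu(a)\mu(b)\,\pi(k\,|\,a)\,\frac{f(k,a,b)}{c}.
\end{equation}

\begin{theorem}\label{slln}
Assume \eqref{ass}. Then $\rho$ is a probability measure with $\sum_{k,a,b}\rho(k,a,b)\log(k+2)<\infty$. Almost surely, $z_n(b)\to c$ and $L_n(k,a)\to\mu(a)\pi(k\,|\,a)$ for all $k,a,b$, and
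\begin{equation}\label{weighted}
\sum_{k,a,b}\big|M_n(k,a,b)-\rho(k,a,b)\big|\log(k+2)\longrightarrow0.
\end{equation}
\end{theorem}

Thus $\pi$ describes a uniformly chosen vertex. A parent is chosen according to its weight, which accounts for the factor $f/c$ in $\rho$.

\section{Basic information theorem for fitness P.A random trees}

For a coloured tree $x$ on $\{1,\dots,n\}$ let $P(x)=\PP\{X_n=x\}$. As in (DMN), the vertices keep their arrival labels. Multiplying the probabilities of the successive steps gives
\begin{equation}\label{law}
P(X_n)=\prod_{m=1}^n\mu(X(m))\prod_{m=1}^{n-1}\frac{f(\xi_m)}{m\,z_m(X(m+1))}.
\end{equation}

\begin{theorem}\label{aep}
Assume \eqref{ass}. Then, almost surely and hence in probability,
\[
\lim_{n\to\infty}\frac1n\log\big[(n-1)!\,P(X_n)\big]
=\sum_{a}\mu(a)\log\mu(a)+\sum_{k,a,b}\rho(k,a,b)\log\frac{f(k,a,b)}{c}=:-h,
\]
and the series converges absolutely.
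\end{theorem}

The usual coding statement follows. Fix $\eps\in(0,1)$ and $\eta>0$. The trees with $|\log[(n-1)!P(x)]+nh|\le n\eta$ have total probability tending to one, and there are at most $(n-1)!\,e^{n(h+\eta)}$ of them. Any set of probability at least $1-\eps$ contains at least $(1-\eps-o(1))(n-1)!\,e^{n(h-\eta)}$ of them. So an optimal fixed-length code with error probability at most $\eps$ uses
\[
\frac{n\log n+(h-1)n+o(n)}{\log2}\quad\text{bits}.
\]
For one colour and $f(k)=k+1$ we get $h=\log2-\sum_{d\ge1}\frac{2\log d}{(d+1)(d+2)}$, in agreement with (Zhao et al., 2011, equation (23)).

We now compare with (DMN). Let $\pi_f(\cdot\,|\,a,b)$ be given by the formula for $\pi$ in \eqref{limits}, with $f(\cdot,a,b)$ in place of $\bar f(\cdot,a)$. The theorem in their Section~3 asserts that, in probability,
\begin{equation}\label{printed}
\frac1n\log P(X_n)\to\sum_a\mu(a)\log\mu(a)+E_f,\qquad
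E_f=\sum_{k,a,b}\mu(a)\mu(b)\pi_f(k\,|\,a,b)\log\frac{f(k,a,b)}c.
\end{equation}
Their weak law asserts that $M_X(k,a,b)\to\mu(a)\mu(b)\pi_f(k\,|\,a,b)$ in probability. For one colour, the upper bound in their Section~2 asserts that, for closed sets $\Gamma$,
\begin{equation}\label{ldb}
\limsup_{n\to\infty}\frac1n\log\PP\{M_X\in\Gamma\}\le-\inf_{\omega\in\Gamma}H\big(\omega\,\|\,c\,\hat\omega/f\big),
\qquad \hat\omega(k)=1-\sum_{j\le k}\omega(j).
\end{equation}
Here $H$ is relative entropy, and we have corrected an evident misprint in the summation index of $\hat\omega$.

\begin{proposition}\label{false}
\leavevmode
\begin{enumerate}
\item[(i)] For one colour and $f(k)=k+1$, the statement \eqref{printed}, the weak law of {\rm(DMN)} and the bound \eqref{ldb} are all false.
\item[(ii)] Whenever \eqref{ass} holds, $E_f$ is finite and $n^{-1}\log P(X_n)\to-\infty$ almost surely, so \eqref{printed} is false. If also $\gamma>0$, then $E_f<0\le\sum\rho\log(f/c)$, so \eqref{printed} remains false when $P(X_n)$ is replaced by $(n-1)!\,P(X_n)$.
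\end{enumerate}
\end{proposition}

The factorial is lost in Section~4.5 of (DMN), where $n^{-1}\sum_{m=2}^n\log(m-1)$ is said to tend to zero. That quantity equals $\log n-1+o(1)$. We offer no replacement for \eqref{ldb}, since the AEP does not require one; for large deviations of degree counts in uncoloured models see (Choi and Sethuraman, 2013).

\section{Proofs}

Dividing $f$ by $c$ changes neither the process nor $\pi,\rho,h$. We therefore take $c=1$, except in the example for Proposition~\ref{false}(i). Then
\[
\gamma_*:=\max_{a,b}\gamma(a,b)<1,\qquad 0<\min_{a,b}\beta(a,b)\le f(k,a,b)\le\gamma_*k+1.
\]
We write $\langle g,\omega\rangle$ for the integral of $g$ against $\omega$.

\subsection{Dynamics of the empirical measures}

Let $\F_n=\sigma(X_1,\dots,X_n)$. By the definition of the model,
\begin{equation}\label{step}
\PP\{\xi_n=(k,a,b)\mid\F_n\}=\mu(b)\,\frac{f(k,a,b)L_n(k,a)}{z_n(b)}.
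\end{equation}
A vertex of in-degree $j$ has been chosen exactly once at each of the in-degrees $0,\dots,j-1$. Hence
\begin{equation}\label{count}
M_n(k,a):=\sum_bM_n(k,a,b)=\sum_{j>k}L_n(j,a).
\end{equation}
This identity is used for one colour in (Gao and van der Vaart, 2016, Lemma~1). By the strong law for the colours, $\nu_n(a):=\sum_kL_n(k,a)\to\mu(a)$ almost surely.

The following lemma is a martingale form of Mercer's theorem on Ces\`aro means (Hardy, 1949). Compare (Jordan, 2013, Lemma~6).

\begin{lemma}\label{avg}
Let $U_n$ be $\F_{n+1}$-measurable, with $|U_n|\le C\log^2(n+1)$ for a constant $C$. Put
\[
u_n=\E[U_n\mid\F_n],\qquad y_n=\frac1n\sum_{m=1}^{n-1}U_m.
\]
Almost surely, the following hold for all real $\alpha$ and all $\lambda<1$.
\begin{enumerate}
\item[(a)] If $\limsup(u_n-\lambda y_n)\le\alpha$, then $\limsup y_n\le\alpha/(1-\lambda)$.
\item[(b)] If $u_n-\lambda y_n\to\alpha$, then $y_n\to\alpha/(1-\lambda)$.
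\end{enumerate}
\end{lemma}

\begin{proof}
The martingale $\sum_{m<n}(U_m-u_m)/m$ is bounded in $L^2$, so it converges almost surely. By Kronecker's lemma, $s_n:=\sum_{m<n}u_m=ny_n+o(n)$. The rest of the argument is deterministic.

For (a), take $\ell>\alpha/(1-\lambda)$. For large $n$ we have $u_n\le\lambda s_n/n+(1-\lambda)\ell$, which says that $e_n:=s_n-\ell n$ satisfies
\[
e_{n+1}\le(1+\lambda/n)\,e_n .
\]
The factor is eventually positive, so $\max(e_n,0)=O(n^\lambda)=o(n)$. Hence $\limsup y_n\le\ell$. For (b), apply (a) to $U_n$ and to $-U_n$.
\end{proof}

We apply the lemma to countably many sequences. From now on we work on one event of probability one on which all these applications are valid and $\nu_n\to\mu$.

\subsection{The normalising sums}

\begin{lemma}\label{norm}
Almost surely, $z_n(b)\to1$ for every $b\in\X$.
\end{lemma}

\begin{proof}
For $S\subset\X$ let
\[
D_n(S)=\sum_{a\in S}\sum_kkL_n(k,a)=\frac1n\#\{m<n:X(v_{m+1})\in S\}.
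\]
Put $d_n=\max_S|D_n(S)-\mu(S)|$ and $\delta=\limsup d_n\le1$. Because $\gamma+\beta=1$ and $\nu_n\to\mu$, the weight that the colours in $S$ offer to a newcomer of colour $b$, divided by $n$, is
\[
w_n(S,b)=\sum_{a\in S}\big[\gamma(a,b)D_n(a)+\beta(a,b)\nu_n(a)\big]
=\mu(S)+\sum_{a\in S}\gamma(a,b)\big(D_n(a)-\mu(a)\big)+o(1).
\]
In the last sum, the positive terms total at most $\gamma_*d_n$ and the negative terms total at least $-\gamma_*d_n$. Thus
\begin{equation}\label{contract}
|w_n(S,b)-\mu(S)|\le\gamma_*d_n+o(1).
\end{equation}

Fix $t>\gamma_*\delta$ and put $r=\mu(S)+t$. For large $n$, \eqref{contract} gives
\[
p:=w_n(S,b)\le r,\qquad q:=w_n(S^c,b)\ge1-r.
\]
It follows that $p/(p+q)\le r$: this ratio is at most $p$ if $p+q\ge1$, and at most $1-q$ otherwise. Averaging over $b$, we obtain
\[
\PP\{X(v_{n+1})\in S\mid\F_n\}\le\mu(S)+t\qquad\text{for large }n.
\]
Lemma~\ref{avg}(a) with $\lambda=0$ now yields $\limsup D_n(S)\le\mu(S)+t$. This holds for $S^c$ as well, and $D_n(\X)\to1$, so $\delta\le t$. Letting $t\downarrow\gamma_*\delta$ gives $\delta\le\gamma_*\delta$, that is, $\delta=0$. Finally take $S=\X$ in \eqref{contract}.
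\end{proof}

\subsection{Proof of Theorem~\ref{slln}}

\emph{Fixed degrees.} Fix $a$, and put
\[
\tau_k=\prod_{i=0}^k\frac{\bar f(i,a)}{1+\bar f(i,a)},\qquad \tau_{-1}=1,\qquad M_n(-1,a)=\nu_n(a).
\]
Then $\pi(k\,|\,a)=\tau_{k-1}-\tau_k$, and $L_n(k,a)=M_n(k-1,a)-M_n(k,a)$ by \eqref{count}. We show by induction that $M_n(k,a)\to\mu(a)\tau_k$, the case $k=-1$ being known.

Let $U_n$ be the indicator of $\{K_n=k,\ X(v_{n+1})=a\}$, so that $y_n=M_n(k,a)$. By \eqref{step}, Lemma~\ref{norm} and the induction hypothesis,
\[
u_n=\bar f(k,a)L_n(k,a)+o(1)=\bar f(k,a)\big(\mu(a)\tau_{k-1}-y_n\big)+o(1).
\]
Lemma~\ref{avg}(b) with $\lambda=-\bar f(k,a)$ gives $y_n\to\mu(a)\tau_k$, which completes the induction.

Consequently $L_n(k,a)\to\mu(a)\pi(k\,|\,a)$, and the right side of \eqref{step} tends to $\rho(k,a,b)$. Lemma~\ref{avg}(b) with $\lambda=0$ then gives
\begin{equation}\label{pointwise}
M_n(k,a,b)\to\rho(k,a,b)\qquad\text{for all }k,a,b.
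\end{equation}

\emph{Large degrees.} Let $g(k)=\log^2(k+2)$ and $G(k)=\sum_{j<k}g(j)$. Choose $\gamma_*<\lambda'<\lambda<1$. Since $G(k)\sim kg(k)$, there is a constant $C>0$ with
\[
(\gamma_*k+1)\,g(k)\le\lambda'G(k)+C\qquad\text{for all }k\in\cN.
\]
Take $U_n=g(K_n)$, which is at most $\log^2(n+1)$. By \eqref{count}, $y_n=\langle g,M_n\rangle=\langle G,L_n\rangle$. So \eqref{step} and Lemma~\ref{norm} give, for large $n$,
\[
u_n\le\frac{\sum_{k,a}(\gamma_*k+1)g(k)L_n(k,a)}{\min_bz_n(b)}
\le\frac{\lambda'y_n+C}{\min_bz_n(b)}\le\lambda y_n+2C.
\]
By Lemma~\ref{avg}(a), $B:=\sup_n\langle g,M_n\rangle$ is finite. By \eqref{pointwise} and Fatou's lemma, $\langle g,\rho\rangle\le B$.

The terms of \eqref{weighted} with $k\ge k_0$ therefore total at most $2B/\log(k_0+2)$, uniformly in $n$. The finitely many other terms tend to zero by \eqref{pointwise}. Letting $k_0\to\infty$ proves \eqref{weighted}. Since $M_n$ has mass $1-1/n$, the measure $\rho$ has mass one. \qed

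\subsection{Proof of Theorem~\ref{aep}}

By \eqref{law},
\[
\frac1n\log\big[(n-1)!\,P(X_n)\big]
=\langle\log\mu,\nu_n\rangle+\langle\log f,M_n\rangle-\frac1n\sum_{m=1}^{n-1}\log z_m(X(m+1)).
\]
The first term tends to $\langle\log\mu,\mu\rangle$. As $|\log f(k,a,b)|$ is at most a constant times $\log(k+2)$, Theorem~\ref{slln} shows that $\langle\log f,\rho\rangle$ converges absolutely and is the limit of the second term. The third term tends to zero, because $\max_b|\log z_m(b)|\to0$. \qed

\subsection{Proof of Proposition~\ref{false}}

(i) This part uses none of the results above. Here $c=2$, and the total weight at time $m$ is $2m-1$. Let $R_n$ count the vertices of $X_n$ that have a child. Then $R_2=1$ and
\[
\E[R_{n+1}\mid\F_n]=R_n+\frac{n-R_n}{2n-1},
\]
so $\E R_n=(n+1)/3$ for $n\ge2$ by induction. Since $R_n\le n$, it follows that $\PP\{R_n\ge n/6\}\ge1/5$.

Each of these $R_n$ vertices gained its first child at a different step $m$, and that step contributes the factor $1/(2m-1)\le1/m$ to $P(X_n)$. Hence $P(X_n)\le1/R_n!$. With probability at least $1/5$, therefore,
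\[
n^{-1}\log P(X_n)\le-n^{-1}\log\lceil n/6\rceil!\,,
\]
and the right side tends to $-\infty$. This rules out any finite limit in probability, and so disproves \eqref{printed}.

Next, $M_X(0)=R_n/(n-1)$ is bounded and its mean tends to $1/3$. It cannot converge in probability to $\pi_f(0)=2/3$.

Finally, let $\Gamma$ be the closed set of probability measures supported in $\{0,1\}$. If $\omega\in\Gamma$ and $k$ is the largest point of its support, then $\hat\omega(k)=0<\omega(k)$. So the right side of \eqref{ldb} is $-\infty$. However, at least half of the vertices of $X_m$ have in-degree at most one, because the in-degrees sum to $m-1$. Thus
\[
\PP\{K_m\le1\mid\F_m\}\ge\frac{m/2}{2m-1}\ge\frac14,
\qquad\text{and so}\qquad \PP\{M_X\in\Gamma\}\ge4^{-n}.
\]

(ii) Take $c=1$ again. Theorem~\ref{aep} gives $n^{-1}\log P(X_n)=-\log n+O(1)$ almost surely.

Fix $a,b$, and apply Theorem~\ref{slln} to the one-colour model with weight $\varphi=f(\cdot,a,b)$. In that model $\pi=\pi_f(\cdot\,|\,a,b)$ and $\rho(k)=\varphi(k)\pi(k)=\tau_k$. Hence $\sum_k\varphi(k)\pi(k)=1$ and $\tau_k\to0$, and $\sum_k\pi(k)=1$ by telescoping. Also $\pi\le\rho/\beta(a,b)$, so $\sum_k\pi(k)|\log\varphi(k)|<\infty$. Thus $E_f$ is finite. If $\gamma(a,b)>0$, then $\varphi$ is not constant, and
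\[
\sum_k\pi(k)\log\varphi(k)<\sum_k\pi(k)\big(\varphi(k)-1\big)=0.
\]
So $E_f<0$ when $\gamma>0$.

The same argument with the weight $\bar f(\cdot,a)$ shows that $\pi(\cdot\,|\,a)$ in \eqref{limits} is a probability measure. The inequality $f\log f\ge f-1$ then gives
\[
\sum_{k,a,b}\rho(k,a,b)\log f(k,a,b)\ \ge\ \sum_{k,a,b}\big[\rho(k,a,b)-\mu(a)\mu(b)\pi(k\,|\,a)\big]=0.
\]
Together with Theorem~\ref{aep}, this proves the last assertion. \qed

\section*{References}

\begingroup
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}
\newcommand{\refitem}{\par\hangindent=2em\hangafter=1 }

\refitem {\sc Antunes, N., Banerjee, S., Bhamidi, S.} and {\sc Pipiras, V.} (2023). Attribute network models, stochastic approximation, and network sampling and ranking algorithms. arXiv:2304.08565.

\refitem {\sc Barab\'asi, A.-L.} and {\sc Albert, R.} (1999). Emergence of scaling in random networks. \emph{Science} 286, 509--512.

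\refitem {\sc Ben-Hamou, A., Broutin, N.} and {\sc Cazaux, C.} (2026). Sublinear multi-type preferential attachment. arXiv:2611.06904.

\refitem {\sc Choi, J.} and {\sc Sethuraman, S.} (2013). Large deviations for the degree structure in preferential attachment schemes. \emph{Ann. Appl. Probab.} 23, 722--763.

\refitem {\sc Doku-Amponsah, K., Mettle, F.\,O.} and {\sc Narh-Ansah, T.} (2013). Large deviations, basic information theorem for fitness preferential attachment random networks. arXiv:1312.1053.

\refitem {\sc Gao, F.} and {\sc van der Vaart, A.} (2016). On the asymptotic normality of estimating the affine preferential attachment network models with random initial degrees. arXiv:1603.02625.

\refitem {\sc Gao, F.} and {\sc van der Vaart, A.} (2021). Statistical inference in parametric preferential attachment trees. arXiv:2111.00832.

\refitem {\sc Hardy, G.\,H.} (1949). \emph{Divergent Series.} Clarendon Press, Oxford.

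\refitem {\sc Jordan, J.} (2013). Geometric preferential attachment in non-uniform metric spaces. \emph{Electron. J. Probab.} 18. arXiv:1208.4938.

\refitem {\sc \L uczak, T., Magner, A.} and {\sc Szpankowski, W.} (2016). Asymmetry and structural information in preferential attachment graphs. arXiv:1607.04102.

\refitem {\sc Rudas, A., T\'oth, B.} and {\sc Valk\'o, B.} (2007). Random trees and general branching processes. \emph{Random Structures Algorithms} 31, 186--202.

\refitem {\sc Zhao, K., Halu, A., Severini, S.} and {\sc Bianconi, G.} (2011). Entropy rate of non-equilibrium growing networks. arXiv:1109.0940.
\par
\endgroup

\end{document}
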